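# FOURIER NETWORKS WITH TRAINED FREQUENCIES: SHARP LIMITS ON THE DECAY OF CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An infinitely wide network with one hidden layer of $\sin(x)$ neurons loses confidence far from the training data if its frequencies are Gaussian and frozen. We ask how much of this survives when gradient flow on the cross-entropy loss also trains the frequencies and fits the data. For almost every training set with binary labels and at least two points, no decay survives: every continuous long-time limit of the normalized logit repeats itself, up to arbitrarily small error, at arbitrarily large distances. This holds in every dimension $d$, for any number of points, and at infinite width. On the remaining training sets of at least two points, such a limit is never $o(|x|^{-(d-1)/2})$. For rational inputs, a version of this bound needs no convergence assumption. An explicit training set with a tailored initialization attains the rate. For three or more labels and almost every training set, we show that a continuous limit of a run that fits the data cannot vanish at infinity either.

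## 1 INTRODUCTION

A classifier used for out-of-distribution detection should at least be unsure about inputs that are very far from everything it has seen. ReLU networks generally fail this test (Hein et al., 2019).

The paper *Fourier Networks for Uncertainty Estimates and Out-of-Distribution Detection*, cited here as (FN), proposes the activation function $\sin(x)$ as a remedy. A finite network of this kind is almost periodic, so its confidence always returns. Proposition 2 of (FN) says that these returns disappear at infinite width: if training converges, the normalized logit tends to $0$ at infinity.

That proposition keeps the first-layer weights, the "frequencies", frozen at their Gaussian initial values. The experiments in (FN) train them, and the paper reports seeing no difference when they are large. The related theory of (Meronen et al., 2021) concerns the prior over functions. For more related works, see appendix A.

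We determine how far the guarantee can be extended to trained frequencies. For continuous long-time limits of shallow networks that fit at least two training points, we find:

- For almost every training set with binary labels, the limit does not decay at all.
- For every training set with binary labels, it decays no faster than $|x|^{-(d-1)/2}$. In particular, Gaussian decay is impossible.
- With three or more labels, the limit of a run still does not vanish at infinity, for almost every training set.
- The exponent $(d-1)/2$ is attained for a special training set and initialization.

The next section fixes the setting. The four sections after it go through these statements, and the proofs are in appendices B–F.

## 2 SETTING: TRAINING ALL WEIGHTS

We have $M\ge2$ distinct inputs $x_k\in\mathbb R^d$ with labels $y_k=\pm1$. Input $k$ occurs $n_k\ge1$ times in the training set.

A neuron has an output weight $u$ and hidden parameters $a=(w,b)$. We shift the phase to use $\cos$, and write $\tilde x=(x,1)$ and $\theta_k=a\cdot\tilde x_k$. The logit, margins and loss are

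$$f(x)=\int u\cos(w\cdot x+b),\qquad m_k=y_kf(x_k),\qquad L=\sum_k n_k\log(1+e^{-m_k}).$$

The integral is over a space of neurons with finite total mass $W$. Counting measure gives an ordinary finite network, and a probability measure gives the infinitely wide mean field model.

A **run** is any solution for $t\ge0$ of the gradient flow

$$\dot u=\sum_k p_ky_k\cos\theta_k,\qquad \dot a=-u\sum_kp_ky_k\sin\theta_k\,\tilde x_k,\qquad p_k=\frac{n_k}{1+e^{m_k}},\tag{1}$$

with $\int u(0)^2<\infty$. We assume nothing else about the initialization. A run **fits** if $L<\log2$ at some time.

The logits of such a run grow without bound. As in (FN), we normalize them:

$$F_t=f_t/Z_t,\qquad Z_t=\int|u(t)|.$$

A **limit function** is a continuous function $F$ with all $y_kF(x_k)>0$ that is a pointwise limit

$$F=\lim_{N\to\infty}\ \lim_{t\to\infty}F^{(N)}_t\tag{2}$$

for some sequence of runs that fit. This covers both ways of reaching infinite width. We can train finite networks to convergence and then let their width $N$ grow, as (FN) does. Or we can use one infinitely wide run for all $N$.

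In (FN), "training converged" means that the trained hidden parameters converge. For a run that fits, this implies that $F_t$ converges to a limit function (Lemma 1).

For statements without a convergence assumption, we compare the far logits to those on the training set:

$$\Delta(R)=\limsup_{t\to\infty}\ \frac{\sup_{|x|\ge R}|f_t(x)|}{\max_k|f_t(x_k)|}.$$

## 3 PROBLEM: THE TRAINING SET REAPPEARS FAR AWAY

We first look at where the frequencies can end up. For a probability vector $\lambda$ on the training set, put

$$g_\lambda(a)=\sum_k\lambda_ky_k\cos\theta_k.$$

We will see that every limit function is a superposition of neurons at critical points of a single $g_\lambda$, that is, at solutions of

$$\sum_k\lambda_ky_k\sin\theta_k\,\tilde x_k=0.\tag{3}$$

This alone does not prevent decay. For $d\ge2$ the solutions can form a curved surface, and waves with frequencies spread over such a surface cancel at infinity. It would not help to exclude this for almost all $\lambda$, because training chooses $\lambda$. We need a condition on the inputs that works for all $\lambda$ at once.

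Call the inputs **generic** if their $Md$ coordinates are algebraically independent over $\mathbb Q$. This excludes only a Lebesgue null set. It holds almost surely for independent samples from any density, and after adding arbitrarily small Gaussian noise to any training set.

**Theorem 1**: Let the inputs be generic. Then every limit function $F$ has at least one of the following forms:

(a) $F(x)=\sum_n c_n\cos(w_n\cdot x+b_n)$, where $\sum_n|c_n|\le1$ and every bounded set contains only finitely many $w_n$.

(b) $F$ is periodic with period $2(x_k-x_l)$ for some $k\ne l$.

In particular, for every $\epsilon>0$ there are arbitrarily long vectors $v$ with

$$\sup_x|F(x+v)-F(x)|<\epsilon.\tag{4}$$

Moreover, if a run fits and its functions $F_t$ are equicontinuous for large $t$, then $\Delta(R)\ge1$ for all $R$, whether or not the run converges. ∎

So the shifted training set $\{x_k+v\}$ receives almost the same normalized logits as the real one. The shift does not depend on $N$ in (2), so making the networks wider does not push it away. In case (a), every ball of a sufficiently large fixed radius contains such a $v$.

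The main idea is to count algebraic degrees of freedom along a curve of solutions of (3). Suppose all $\lambda_k>0$ and $M>d+1$. The phases $\theta_k$ lie in a space of dimension $d+1$, and their sines lie in a space of dimension $M-d-1$. That makes $M$ degrees of freedom in total. A theorem of (Ax, 1971) requires $M+1$, unless the phases satisfy a rational linear relation. For generic inputs, each such relation lowers both counts by one, until the frequency cannot move at all.

## 4 PROBLEM: SLOW DECAY ON EVERY TRAINING SET

Images with integer pixel values are not generic, so we also want a bound for the exceptional training sets. Let $D$ be the dimension over $\mathbb Q$ of the rational span of the differences $x_k-x_1$. We always have $D\le M-1$, and for rational inputs $D\le d$.

**Theorem 2**: For every training set as in section 2:

(a) Every limit function satisfies
$$\limsup_{|x|\to\infty}|x|^{(d-1)/2}\,|F(x)|>0.$$

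(b) Every run that fits, convergent or not, satisfies
$$\limsup_{R\to\infty}R^{(D-1)/2}\,\Delta(R)>0.\qquad∎$$

The reason is that (3) confines the frequencies to hypersurfaces, and a measure on a hypersurface cannot have a rapidly decaying Fourier transform.

For (b), we only evaluate the network on $x_1$ plus integer combinations of the $x_k-x_1$. The frequencies then live on a compact torus, so it no longer matters whether they converge or drift to infinity.

## 5 PROBLEM: MORE LABELS DO NOT RESTORE DECAY

With $K$ labels, the output weight $u$ and the logit $f$ are vectors in $\mathbb R^K$, and $L$ is the softmax cross-entropy. We define runs, fitting and $F_t$ as before.

The coefficients in the analogue of (3) now depend on the neuron. We show that they contribute no additional algebraic degrees of freedom, which gives the following.

**Theorem 3**: Let the inputs be generic, with $K\ge3$ labels that all occur. Suppose a run fits and $F_t$ converges pointwise to a continuous $F:\mathbb R^d\to\mathbb R^K$. Then the difference of some two coordinates of $F$ does not tend to $0$ for $|x|\to\infty$. ∎

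## 6 EXAMPLE: THE EXPONENT IS ATTAINED

For $d\ge2$, take the following training set, where $e_1,\dots,e_d$ are the unit vectors.

| Inputs | Label | Copies of each |
|---|---|---|
| $\pm e_i$ | $+1$ | 2 |
| $\pm2e_i$ | $-1$ | 1 |
| $\pm e_i\pm e_j$ for $i<j$ | $-1$ | 2 |

Table 1: A training set on which decay is possible. For $d=2$ it has 12 distinct points.

With $S(w)=\sum_i\cos w_i$, the labels and multiplicities complete a square:

$$\sum_kn_ky_k\cos\theta_k=\big(4S-4S^2+2d\big)\cos b=\big(2d+1-(2S-1)^2\big)\cos b.\tag{5}$$

So the whole surface $\{S=1/2,\ b=0\}$ consists of local maxima. We can spread the neurons over it in a way that keeps all margins equal.

**Theorem 4**: For the training set in table 1, there is an infinitely wide run that fits and converges to a limit function with $|F(x)|\le C(1+|x|)^{-(d-1)/2}$. For this run, $\Delta(R)=O(R^{-(d-1)/2})$. ∎

Here $D=d$. So neither exponent in Theorem 2 can be lowered, and Theorem 1 is false without the assumption of generic inputs.

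## 7 CONCLUSION

For shallow Fourier networks trained for a long time, freezing the frequencies is essential to the guarantee of (FN). With binary labels and trained frequencies:

- The fastest possible decay of a limit function, over all initializations and all training sets of at least two points, has order $|x|^{-(d-1)/2}$.
- For almost all of these training sets, every limit function returns arbitrarily close to its values on the training set, arbitrarily far away.

These are asymptotic statements. We do not bound the distance to the first return or the training time needed to see it, so they do not contradict the experiments in (FN). They also do not cover averages over infinitely many independently trained networks of a fixed finite width. Whether a Gaussian initialization can attain the rate of Theorem 4 remains open.

## REFERENCES

(FN) *Fourier Networks for Uncertainty Estimates and Out-of-Distribution Detection.* Manuscript.

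S. Agmon and L. Hörmander. Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30, 1976.

A. Álvarez-López, B. Geshkovski and D. Ruiz-Balet. Perceptrons and localization of attention's mean-field landscape. arXiv:2601.21366, 2026.

J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93, 1971.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

J. de Dios and J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.

L. Del Grande, C. Brune and M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.

M. Hein, M. Andriushchenko and J. Bitterwolf. Why ReLU networks yield high-confidence predictions far away from the training data and how to mitigate the problem. *CVPR*, 2019.

B. Kazarnovskii. On the exponential algebraic geometry. arXiv:2406.17203, 2024.

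K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

H. Maennel, O. Bousquet and S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.

A. Meinke and M. Hein. Towards neural networks that provably know when they don't know. *ICLR*, 2020.

L. Meronen, M. Trapp and A. Solin. Periodic activation functions induce stationarity. *NeurIPS*, 2021.

E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

(WD) The role of weight decay in training data reconstruction from feature-learning networks. arXiv:2612.09583, 2026.

B. Zilber. Exponential sums equations and the Schanuel conjecture. *J. London Math. Soc.* 65, 2002.

## A MORE RELATED WORKS

Low confidence far from the data can be guaranteed by combining a classifier with a density model (Meinke & Hein, 2020).

Concentration of wide networks on a discrete set of neurons is known in other settings. (Maennel et al., 2018) show it for ReLU networks with infinitesimal initialization. (de Dios & Bruna, 2020) and (Del Grande et al., 2026) show it for minimizers of regularized problems, and (WD) bounds the number of distinct neurons at stationary points with weight decay. (Álvarez-López et al., 2026) study atomic stationary measures in a model of attention. Theorem 1 needs no regularizer, small initialization, optimality or nondegeneracy.

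Three ideas in our proofs come from earlier work:

- The monotone normalized margin in Lemma 1 is due to (Lyu & Li, 2020). We use it for a network that is homogeneous only in its output weights.
- Using Ax's theorem to restrict unexpectedly large solution sets of exponential sums goes back to (Zilber, 2002). Such components lie in proper affine subspaces, see also (Kazarnovskii, 2024). For (3) and generic inputs, Lemma 4 makes all relevant phase differences constant, for every choice of coefficients.
- Lemma 5 is a directional variant of the classical lower bound for Fourier transforms of measures on hypersurfaces (Agmon & Hörmander, 1976).

## B WHERE GRADIENT FLOW SENDS THE FREQUENCIES

Put $P=\sum_kp_k$ and $\lambda_k=p_k/P$. We change time by $ds=P\,dt$ and write a prime for $d/ds$. Then (1) becomes

$$u'=g_\lambda(a),\qquad a'=u\,\nabla g_\lambda(a).$$

We have $s\to\infty$ as $t\to\infty$. Otherwise $|u'|\le1$ would keep the margins bounded, so $P$ would be bounded below, a contradiction.

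Let $\|\cdot\|$ be the $L^2$ norm over neurons. Write $\rho=\|u\|$, $\hat u=u/\rho$ and $g=g_\lambda(a)$. We may differentiate under the integral, since the derivatives that occur are bounded by $C(1+u(0)^2)$ on bounded time intervals.

**Lemma 1:** For a run that fits, there is $\gamma>0$ such that at all late times

$$\gamma\rho\le\min_km_k\le Z\le\sqrt W\rho,\qquad \gamma\le\rho'\le\sqrt W.\tag{6}$$

There are times $t_j\to\infty$ along which

$$\|g-\rho'\hat u\|+\|a'\|\to0.\tag{7}$$

If $a(t)$ converges for almost every neuron, then $F_t$ converges pointwise to a limit function.

**Proof of Lemma 1:** Let $\ell(m)=\log(1+e^{-m})$ and $q=\ell^{-1}(L)$. Once $L<\log2$, we have $0<q\le\min_km_k\le Z\le\sqrt W\rho$.

The slope of $\ell$ is $-(1-e^{-\ell})$. Since $z\mapsto1-e^{-z}$ is subadditive, $P\ge1-e^{-L}$. With $L'=-P(\|g\|^2+\|a'\|^2)$, this gives

$$q'\ge\|g\|^2+\|a'\|^2.$$

We also have

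$$\sqrt W\ge\|g\|\ge\rho'=\int\hat ug=\frac1\rho\sum_k\lambda_km_k\ge\frac q\rho.$$

Combining the two,

$$\Big(\frac q\rho\Big)'\ge\frac{\|g\|^2+\|a'\|^2-\rho'^2}{\rho}=\frac{\|g-\rho'\hat u\|^2+\|a'\|^2}{\rho}.$$

So $q/\rho$ is nondecreasing, which proves (6). It is also bounded, while $\int ds/\rho=\infty$ because $\rho$ grows at most linearly. This proves (7).

Now suppose $a(t)\to a_\infty$. The features $y_k\cos\theta_k$ then converge in $L^2$. Let $g_*=g_{\lambda^*}(a_\infty)$ be the point of least norm in the convex hull of their limits.

We have $q'\ge\|g\|\rho'\ge(\|g_*\|-o(1))\rho'$ and $\rho\to\infty$, so $\lim q/\rho\ge\|g_*\|$. On the other hand,

$$\int\hat u\,g_*=\frac1\rho\sum_k\lambda^*_km_k+o(1)\ge\frac q\rho+o(1).$$

Hence $g_*\ne0$ and $\hat u\to g_*/\|g_*\|$ in $L^2$. Therefore

$$F_t(x)\to\frac{\int g_*\cos(a_\infty\cdot\tilde x)}{\int|g_*|}.$$

This function is continuous, and its margins are positive by (6). ∎

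Let $\langle\cdot\rangle$ denote the average over neurons with weights $|u|/Z$, and let $z_-=\max(0,-z)$. We define the **defect** of a network, with its own vector $\lambda=p/P$, as

$$\big\langle\,|\nabla g_\lambda(a)|+(\operatorname{sign}(u)\,g_\lambda(a))_-\big\rangle.$$

Where $ug<0$, we have $|g|\le|g-\rho'\hat u|$. So the defect is at most $(\sqrt W\|a'\|+\rho\|g-\rho'\hat u\|)/Z$, which tends to $0$ along the times $t_j$.

A vector $\lambda$ with only one nonzero entry would put no restriction on $w$ in (3). The next lemma removes this case.

**Lemma 2:** For any sequence of networks with defects tending to $0$, there is a fixed probability vector $\lambda$ with at least two nonzero entries such that $\langle|\nabla g_\lambda(a)|\rangle\to0$ along a subsequence.

**Proof of Lemma 2:** Pass to a subsequence on which the networks' vectors $\lambda^{(j)}$ converge to some $\lambda$. Then $g_{\lambda^{(j)}}\to g_\lambda$ uniformly, together with the gradients. So we are done unless $\lambda$ is concentrated on one index $k$.

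In that case put $z_l=\operatorname{sign}(u)\,y_l\cos\theta_l$, so that $m_l/Z=\langle z_l\rangle$. The assumption gives $\langle|\sin\theta_k|+(z_k)_-\rangle\to0$. Where $u\neq0$ we have

$$1-z_k\le|\sin\theta_k|+2(z_k)_-,$$

and hence $m_k/Z\to1$.

For $l\ne k$, the ratio $\lambda^{(j)}_l/\lambda^{(j)}_k$ tends to $0$, so eventually $m_l\ge m_k$. Thus $\langle z_l\rangle\to1$ for all $l$. Since $\sin^2\theta_l\le2(1-z_l)$, all $\langle|\sin\theta_l|\rangle$ tend to $0$. So the uniform probability vector has the required property. ∎

**Lemma 3:** Let $F$ be a limit function, or a continuous pointwise limit of a subsequence of the $F_{t_j}$ from Lemma 1. Then

$$F(x)=\int\cos(w\cdot x+b)\,d\mu(w,b)\tag{8}$$

for a signed measure $\mu$ on $\mathbb R^d\times(\mathbb R/2\pi\mathbb Z)$ of total variation at most $1$. This measure is carried by $\{\nabla g_\lambda=0\}$, for some $\lambda$ with at least two nonzero entries.

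**Proof of Lemma 3:** All normalized logits are bounded by $1$, so pointwise convergence implies weak-* convergence in $L^\infty(\mathbb R^d)$. This topology is metrizable on the unit ball. A diagonal choice in (2) therefore gives networks with defects tending to $0$ whose normalized logits converge weak-* to $F$. In the second case of the lemma we already have such a sequence. Apply Lemma 2 to it.

Let $\mu_j$ be the distribution of $(w,b)$ in network $j$, weighted by $u/Z$. Along a subsequence, $\mu_j\to\mu$ when tested against continuous functions vanishing at infinity.

For compactly supported continuous $\phi$, Lemma 2 gives $\int\phi\,\nabla g_\lambda\,d\mu=0$. So $\mu$ is carried by $\{\nabla g_\lambda=0\}$.

For a Schwartz function $\chi$, the function $a\mapsto\int\chi(x)\cos(a\cdot\tilde x)\,dx$ vanishes at infinity. So both sides of (8) have the same integral against $\chi$. Both sides are continuous, hence they are equal. ∎

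## C PROOF OF THEOREM 1

We use two published results.

**Ax's theorem** (Ax, 1971): Let $z_1,\dots,z_n$, with $n\ge1$, be complex-valued analytic functions of one variable. Suppose no nontrivial rational linear combination of them is constant. Then $\mathbb C(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

**Stratification** (see Bierstone & Milman, 1988, §2): The zero set of a real analytic map on $\mathbb R^n$ is a locally finite union of connected real analytic submanifolds, called strata.

**Lemma 4:** Let the inputs be generic, let $A$ be a nonempty set of indices, and let $a(\tau)$ be a real analytic arc. Suppose there are analytic functions $c_k(\tau)$, $k\in A$, such that

- $\sum_{k\in A}c_k\tilde x_k=0$, and
- each $\sin\theta_k$ with $k\in A$ is algebraic over $\mathbb C(c_l:l\in A)$.

Then $w\cdot(x_k-x_l)$ is constant on the arc for all $k,l\in A$.

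**Proof of Lemma 4:** Take $\delta$ linearly independent vectors $\alpha\in\mathbb Q^A$. The corresponding combinations $\sum_k\alpha_kx_k$ again have algebraically independent coordinates, as we see by completing the $\alpha$ to a basis. So

$$\text{these }\delta\text{ combinations span a space of dimension }\min(\delta,d).\tag{9}$$

Applying this to differences shows that the $\tilde x_k$, $k\in A$, span a space of dimension $\kappa=\min(|A|,d+1)$.

The vector $(c_k)$ therefore lies in a fixed subspace of dimension $|A|-\kappa$. Since $e^{i\theta_k}$ is algebraic over $\mathbb C(\sin\theta_k)$, we get

$$\operatorname{trdeg}\mathbb C(e^{i\theta_k}:k\in A)\le|A|-\kappa.\tag{10}$$

Now let $\delta$ be the dimension of the space of relations

$$\Big\{\alpha\in\mathbb Q^A:\ \sum_k\alpha_k\theta_k\text{ is constant}\Big\}.$$

If $\delta\ge d+1$, there are $d$ independent relations with $\sum_k\alpha_k=0$. Each says that $w\cdot\sum_k\alpha_kx_k$ is constant. By (9), $w$ is constant.

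If $\delta\le d$, then by (9) a basis of relations gives $\delta$ independent vectors $\sum_k\alpha_k\tilde x_k$ whose scalar products with $a(\tau)$ are constant. So the $\theta_k$, $k\in A$, are affine expressions in $\kappa-\delta$ functions. With (10),

$$\operatorname{trdeg}\mathbb C(\theta_k,e^{i\theta_k}:k\in A)\le(\kappa-\delta)+(|A|-\kappa)=|A|-\delta.$$

We can choose $|A|-\delta$ of the functions $i\theta_k$ that are rationally independent modulo constants. If this number were positive, Ax's theorem would contradict the last bound. So $\delta=|A|$, and all $\theta_k$ with $k\in A$ are constant. ∎

**Proof of Theorem 1:** Take $\mu$ and $\lambda$ from Lemma 3, and let $A$ be the support of $\lambda$. We have $|A|\ge2$.

If $|A|\le d$, the $\tilde x_k$ with $k\in A$ are linearly independent. Then (3) forces $\sin\theta_k=0$ for $k\in A$. So $w\cdot(x_k-x_l)\in\pi\mathbb Z$ for $k,l\in A$, and (8) gives (b).

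If $|A|\ge d+1$, apply Lemma 4 with $c_k=\lambda_ky_k\sin\theta_k$ to the arcs in a stratum of $\{\nabla g_\lambda=0\}$. The differences $x_k-x_l$ span $\mathbb R^d$, so $w$ is constant on the stratum. Only finitely many strata meet $\{|w|\le R,\ 0\le b\le2\pi\}$. Grouping (8) by the value of $w$ gives (a).

In case (b), the multiples of the period satisfy (4). In case (a), $F$ is a uniform limit of trigonometric sums. It is therefore almost periodic in the sense of Bohr, which means that the $v$ satisfying (4) are relatively dense.

For the last claim, Arzelà–Ascoli gives a subsequence of $F_{t_j}$ with a continuous limit $F$. Its margins are positive by (6). Lemma 3 applies to it, and so does the argument above. Now use (4) at a training point where $|F(x_k)|$ is largest, with $|x_k+v|\ge R$, and let $\epsilon\to0$. ∎

## D PROOF OF THEOREM 2

We write $\hat\nu(\xi)=\int e^{i\xi\cdot z}d\nu(z)$, and likewise for functions.

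**Lemma 5:** Let $B$ be a real $d\times D$ matrix. Let $H$ be real analytic on $\mathbb R^D$ and nonconstant on every translate of $B^T\mathbb R^d$. Let $\nu$ be a finite complex measure carried by $\{B\nabla H=0\}$. If

$$|B\xi|^{(D-1)/2}\,\hat\nu(\xi)\to0\quad\text{as }|B\xi|\to\infty,$$

then $\nu=0$.

**Proof of Lemma 5:** Consider the iterated derivatives of $H$ along the rows of $B$. At every point, some such derivative of positive order is nonzero. At a point where $B\nabla H=0$, take one of minimal positive order, which is at least $2$. Removing one differentiation gives a derivative $h$ with $h=0$ and $B\nabla h\ne0$ at that point.

There are only countably many such $h$. So it is enough to show

$$\int_{\{h=0\}}\chi\,d\nu=0$$

for each $h$ and each real smooth $\chi$ with compact support in $\{B\nabla h\ne0\}$.

Choose a real $\phi\in C_c^\infty(\mathbb R)$ with $\phi(0)=1$, and set $\psi_\epsilon=\chi\cdot\phi(h/\epsilon)$. The integral above is $\lim_{\epsilon\to0}\int\psi_\epsilon\,d\nu$, and

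$$\Big|\int\psi_\epsilon\,d\nu\Big|\le\int|\hat\psi_\epsilon|\,|\hat\nu|\,d\xi.$$

The support of $\psi_\epsilon$ has volume $O(\epsilon)$. Put $n=\nabla h/|\nabla h|$, and choose $c>0$ with $|Bn|\ge2c$ on the support of $\chi$. We split the $\xi$-integral into two parts.

*The part $|B\xi|\le c|\xi|$.* Let $T(z)$ be the component of $\xi/|\xi|$ orthogonal to $n(z)$. By compactness, $|T|$ is bounded below, uniformly in $\xi$ and in $z\in\operatorname{supp}\chi$. We have

$$T\cdot\nabla h=0,\qquad T\cdot\nabla e^{i\xi\cdot z}=i|\xi|\,|T|^2e^{i\xi\cdot z}.$$

So integration by parts along $T$ gains a factor $1/|\xi|$ and never differentiates $\phi(h/\epsilon)$. Repeating it gives $|\hat\psi_\epsilon(\xi)|\le C\epsilon(1+|\xi|)^{-D-1}$. Since $\hat\nu$ is bounded, this part is $O(\epsilon)$.

*The part $|B\xi|>c|\xi|$.* Here $|\hat\nu(\xi)|^2=o(|\xi|^{1-D})$, so polar coordinates give

$$\int_{|B\xi|>c|\xi|}\frac{|\hat\nu|^2}{1+\epsilon^2|\xi|^2}\,d\xi=o(1/\epsilon).$$

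By Plancherel,

$$\int(1+\epsilon^2|\xi|^2)|\hat\psi_\epsilon|^2\,d\xi=C\int\big(\psi_\epsilon^2+\epsilon^2|\nabla\psi_\epsilon|^2\big)\,dz=O(\epsilon).$$

By Cauchy–Schwarz, this part is $o(1)$. ∎

**Proof of Theorem 2:** For $\lambda$ as in Lemma 2 or 3, put $E(w)=\sum_k\lambda_ky_ke^{iw\cdot x_k}$.

The function $|E|^2$ is not constant. To see this, order the points with $\lambda_k>0$ by a linear functional that separates them. The frequency "last minus first" is nonzero and occurs exactly once in the expansion of $|E|^2$.

Since $e^{ib}E=g_\lambda-i\,\partial_bg_\lambda$, we have $|E|^2=g_\lambda^2+(\partial_bg_\lambda)^2$. Differentiating in $w$ gives

$$\big|\nabla|E|^2(w)\big|\le C\,|\nabla g_\lambda(w,b)|.\tag{11}$$

(a) Take $\mu$ from Lemma 3. Let $\nu$ be the image of $\frac12e^{ib}\mu$ under $(w,b)\mapsto w$, plus the image of $\frac12e^{-ib}\mu$ under $(w,b)\mapsto-w$. Then $\hat\nu=F\ne0$. Since $|E|^2$ is even, (11) shows that $\nu$ is carried by its critical set. Lemma 5, with $B$ the identity and $H=|E|^2$, proves (a).

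(b) The differences $x_k-x_1$ generate a free abelian group of rank $D$. Let the columns of $B$ be a basis of it, and write $x_k=x_1+B\alpha_k$ with $\alpha_k\in\mathbb Z^D$. Put

$$H(z)=\Big|\sum_k\lambda_ky_ke^{i\alpha_k\cdot z}\Big|^2,\qquad\text{so that}\quad H(B^Tw)=|E(w)|^2.$$

Here $\lambda$ comes from Lemma 2, applied at the times $t_j$. We have $B\alpha\ne0$ for all nonzero integer vectors $\alpha$. By Kronecker's theorem, every translate of $B^T\mathbb R^d$ is dense modulo $2\pi\mathbb Z^D$. So $H$ is nonconstant on each translate.

At time $t_j$, define a measure $\nu_j$ on the torus $\mathbb R^D/2\pi\mathbb Z^D$ by letting each neuron put the weights $ue^{\pm i\theta_1}/2Z$ at the points $\pm B^Tw$. Its total variation is at most $1$, and

$$\hat\nu_j(\alpha)=F_{t_j}(x_1+B\alpha)\qquad\text{for }\alpha\in\mathbb Z^D.$$

The torus is compact, so a subsequence converges weakly to some $\nu$. By (6), $\hat\nu(0)\ne0$. By (11) and Lemma 2, $\nu$ is carried by $\{B\nabla H=0\}$. Finally, $\max_k|f(x_k)|\le Z$ gives

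$$|\hat\nu(\alpha)|\le\Delta(|x_1+B\alpha|).$$

Suppose that $\Delta(R)=o(R^{-(D-1)/2})$. Extend $\nu$ periodically to $\mathbb R^D$, and multiply it by a function $\eta\in C_c^\infty$ that is positive on a period cell. Then

$$\widehat{\eta\nu}(\xi)=(2\pi)^{-D}\sum_\alpha\hat\nu(\alpha)\,\hat\eta(\xi-\alpha).$$

The terms with $|B\alpha|\ge|B\xi|/2$ sum to $o(|B\xi|^{-(D-1)/2})$. The other terms have $|\xi-\alpha|\ge|B\xi|/(2\|B\|)$, so their sum decays faster than any power of $|B\xi|$. Lemma 5 gives $\eta\nu=0$, a contradiction. ∎

## E PROOF OF THEOREM 3

**The limit.** For a label $y\ne y_k$, put $m_{ky}=f_{y_k}(x_k)-f_y(x_k)$. The loss is again $\sum_kn_k\ell(m_k)$, now with

$$m_k=-\log\sum_{y\ne y_k}e^{-m_{ky}}\le\min_{y\neq y_k} m_{ky}.$$

Define $\lambda_k$, $s$ and $q$ as in appendix B. With the unit vectors $e_y\in\mathbb R^K$, set

$$\lambda_{ky}=\lambda_ke^{m_k-m_{ky}},\qquad r_k=\sum_{y\ne y_k}\lambda_{ky}(e_{y_k}-e_y),\qquad g(a)=\sum_kr_k\cos\theta_k.$$

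The $\lambda_{ky}$ sum to $1$, and the flow is

$$u'=g(a),\qquad a'=-\sum_k(r_k\cdot u)\sin\theta_k\,\tilde x_k.$$

We still have $q'\ge\|g\|^2+\|a'\|^2$ and $\rho\rho'=\sum\lambda_{ky}m_{ky}\ge q$. Also $|g|\le\sqrt2$ and $q\le\sqrt2Z$. So the proof of Lemma 1 gives (7), and it gives (6) up to factors $\sqrt2$. In particular, the correct label is the strict maximum of $F(x_k)$ for each $k$.

Pass to a subsequence of the $t_j$ on which the $r_k$ converge and $\rho/(Z\rho')\to c>0$. From now on $r_k$ and $g$ denote the limits. By (7), $\|u/Z-c\,g(a)\|\to0$.

As in Lemma 3, take a limit of the distributions of $a$, this time unweighted, and multiply it by $c$. We obtain a finite positive measure $\sigma$ with

$$F(x)=\int g(a)\cos(a\cdot\tilde x)\,d\sigma(a).\tag{12}$$

Since $\|a'\|/Z\to0$, it is carried by the solutions of

$$\sum_kc_k\tilde x_k=0,\qquad c_k=(r_k\cdot g)\sin\theta_k.\tag{13}$$

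**Lemma 6:** Along any real analytic arc $a(\tau)$, the coordinates of $g$ are algebraic over $\mathbb C(c_1,\dots,c_M)$.

**Proof of Lemma 6:** Consider the complex algebraic set in the variables $(g,\alpha,\beta,c)$ given by

$$\alpha_k^2+\beta_k^2=1,\qquad g=\sum_k\alpha_kr_k,\qquad c_k=(r_k\cdot g)\beta_k.$$

The arc maps into it with $\alpha_k=\cos\theta_k$ and $\beta_k=\sin\theta_k$. The $r_k$ are real and $|\alpha_k|\le1+|\beta_k|$. So on the whole complex set

$$|g|^2=\sum_k\overline{\alpha_k}\,(r_k\cdot g)\le|g|\sum_k|r_k|+\sum_k|c_k|.$$

For fixed $(c_k)$, the possible values of a coordinate of $g$ are therefore bounded. They form a constructible subset of $\mathbb C$, which is finite or cofinite, so there are finitely many.

Hence the projections of the Zariski closure of the arc to the variables $(c,g)$ and to the variables $c$ have the same dimension. These dimensions are the transcendence degrees of $\mathbb C(c,g)$ and $\mathbb C(c)$. ∎

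**Proof of Theorem 3:** The coordinates of each $r_k$ sum to $0$, and by (12) so do those of $F$. So it is enough to derive a contradiction from $F(x)\to0$ for $|x|\to\infty$.

*Step 1: hyperplanes carry no mass.* Let $v\ne0$, $\beta\in\mathbb R$ and $G=\{w\cdot v=\pm\beta\}$. Average $F(x+\tau v)\cos(\beta\tau)$ over $\tau\in[-T,T]$ and let $T\to\infty$. By (12) and the assumed decay, this gives

$$\int_Gg(a)\cos(a\cdot\tilde x)\,d\sigma=0\quad\text{for all }x.$$

Set $x=x_k$, take the scalar product with $r_k$, and sum over $k$. We get $\int_G|g|^2d\sigma=0$.

*Step 2: each neuron is driven by only one point.* On a stratum of the solution set of (13), let $A$ be the set of $k$ for which $r_k\cdot g$ is not identically zero. On a dense open subset of the stratum, all these functions are nonzero.

Along arcs in that subset, $c_k=0$ for $k\notin A$, and $\sin\theta_k=c_k/(r_k\cdot g)$ for $k\in A$. By Lemma 6, the assumptions of Lemma 4 hold. So $w\cdot(x_k-x_l)$ is constant on the stratum for $k,l\in A$.

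By step 1, strata with $|A|\ge2$ are null for $|g|^2\sigma$. Where all $r_k\cdot g$ vanish, we have $g=0$. So for $|g|^2\sigma$-almost every $a$, exactly one $k$ has $r_k\cdot g\ne0$. By (13), $\sin\theta_k=0$ for this $k$.

*Step 3: the contradiction.* Let $I=\{k:r_k\ne0\}$. We have $|I|\ge2$. Otherwise $F$ would take values in a line through $0$, on which at most two labels can be strict maxima.

For $k\in I$, the positive margins give $r_k\cdot F(x_k)>0$. So every $k\in I$ occurs in step 2, which means that some vector is orthogonal to all $r_l$ with $l\ne k$ but not to $r_k$. Therefore the $r_k$, $k\in I$, are linearly independent.

At a point as in step 2, $\cos\theta_k=\pm1$. So $g$ is, up to sign, the component of $r_k$ orthogonal to the other $r_l$. This leaves finitely many values for $g$. By linear independence, it leaves finitely many values for $(\cos\theta_l)_{l\in I}$.

For two fixed indices $k\neq l$ in $I$, the number $w\cdot(x_k-x_l)=\theta_k-\theta_l$ thus lies in a countable set, $|g|^2\sigma$-almost everywhere. Step 1 gives $|g|^2\sigma=0$. Hence $F=0$, contradicting the positive margins. ∎

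## F PROOF OF THEOREM 4

**The initialization.** Put $c_i=\cos w_i$ and $Q=\sum_ic_i^2$. We need a probability measure $\sigma$ on $\{S=1/2\}$, invariant under permutations and sign changes of the coordinates, with

$$\mathbb E_\sigma Q=\frac d2-\frac14,\qquad|\hat\sigma(x)|\le C(1+|x|)^{-(d-1)/2}.\tag{14}$$

The part of $\{S=1/2\}$ in $(0,\pi)^d$ is a smooth hypersurface. It is parametrized by the convex set $\{c\in(-1,1)^d:\sum_ic_i=1/2\}$. Up to a nonvanishing factor, its Gaussian curvature is the bordered Hessian determinant

$$\sum_i(1-c_i^2)\prod_{j\ne i}c_j.$$

This polynomial is positive at $c_1=\dots=c_d=1/(2d)$. So the curvature is nonzero on a dense open subset.

At that point $Q=1/(4d)$. The closure of the convex set also contains a point with $d-1$ coordinates $\pm1$ and one coordinate $\pm1/2$, where $Q=d-3/4$. For $d\ge2$,

$$\frac1{4d}<\frac d2-\frac14<d-\frac34.$$

So we can obtain the required mean of $Q$ by mixing two smooth, compactly supported probability densities on patches of nonzero curvature.

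A smooth compactly supported density on a hypersurface with nonzero Gaussian curvature has Fourier transform $O(|x|^{-(d-1)/2})$ (Stein, 1993, VIII.3.1, Theorem 1). Averaging over permutations and sign changes gives $\sigma$ with (14).

**The margins.** Let $F(x)=\mathbb E_\sigma\cos(w\cdot x)$. Symmetry, $S=1/2$ and (14) give

$$F(\pm e_i)=\frac1{2d},\qquad F(\pm2e_i)=\frac{2\,\mathbb E_\sigma Q}{d}-1=-\frac1{2d},\qquad F(\pm e_i\pm e_j)=\frac{1/4-\mathbb E_\sigma Q}{d(d-1)}=-\frac1{2d}.$$

So $y_kF(x_k)=1/(2d)$ for all $k$.

**The run.** Initialize with $w\sim\sigma$, $b=0$ and $u=1$. Keep $(w,b)$ constant, and let the common output weight solve

$$\dot u=\frac{2d+1}{1+e^{u/(2d)}}.$$

All margins equal $u/(2d)$, so $p_k$ is proportional to $n_k$. At every neuron, the function in (5) has value $2d+1$ and gradient $0$. Hence these parameters solve (1).

Since $u\to\infty$, the run fits. We have $F_t=F$ for all $t$, and (14) gives both claimed bounds. ∎
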